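# The Optimal Exponents of Acceleration and Variance Reduction in Every Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acceleration and variance reduction are well understood for the Euclidean norm. In this paper, we determine how much of each survives in an arbitrary norm. Every infinite-dimensional Banach space has two classical indices $2\le q\le p\le\infty$, which measure the cancellation in independent sums and in martingales of dual vectors.

We show that $\widetilde O(T)$ passes over $n$ smooth convex functions minimize their average on the unit ball to error $n^{-2/q+o(1)}T^{-1-2/p+o(1)}$. For mean-square smooth sum-of-non-convex objectives, the error is $n^{-1/q+o(1)}T^{-1-2/p+o(1)}$. We prove that none of these exponents can be improved, in any such space, by any randomized algorithm. Thus acceleration is possible exactly in superreflexive spaces, and variance reduction is possible exactly in spaces of non-trivial type. The lower bound is new already for $n=1$, where it also shows that mirror descent has the optimal exponent for Lipschitz convex minimization in every infinite-dimensional space.

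## 1 Introduction

The complexity theory of first-order methods has mostly been built one norm at a time. One finds a mirror map for the norm, derives a rate, and then uses coordinates or symmetries to construct a hard function. This leaves two questions unanswered. Could a norm without such structure admit a faster method of an entirely different kind? And which property of a norm makes a finite sum cheaper to minimize than its full gradients suggest?

We answer both questions for the composite problem

$$\min_{x\in B}\Big\{F(x)\stackrel{\rm def}{=}f(x)+\Psi(x)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^nf_i(x)+\Psi(x)\Big\}.\tag{1.1}$$

Here $B$ is the unit ball of a real Banach space $X$, the average $f$ is convex and $L$-smooth in the norm of $X$, and $\Psi$ is a known convex function. A ball of radius $R$ is handled by replacing $L$ with $LR^2$.

**Examples.** Ridge regression is naturally posed in $\ell_2$, Lasso in $\ell_1$, box-constrained problems in $\ell_\infty$, and matrix estimation in Schatten norms. Working in an infinite-dimensional space is the usual way to ask for a rate that does not depend on the number of variables.

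**Background.** In Euclidean space, Allen-Zhu and Yuan [3] modified SVRG [13] to reach accuracy $\varepsilon$ with $O(n\log\frac1\varepsilon+\frac L\varepsilon)$ component gradients. They also treated non-convex components with separate upper and lower smoothness. Acceleration later gave $\widetilde O(n+\sqrt{nL/\varepsilon})$ for convex components [1] and $\widetilde O(n+n^{3/4}\sqrt{L/\varepsilon})$ for non-convex ones [2]. See [25, 26] for lower bounds.

Two quantities from learning theory govern a general norm. The *Rademacher complexity* $\mathfrak R(n)\approx n^{-1/q}$ is the error of averaging $n$ independent dual vectors. The *sequential Rademacher complexity* $\mathfrak S(T)\approx T^{-1/p}$ is the corresponding error for martingales. Mirror maps yield rates in terms of $p$, whereas the known hard functions come from non-adaptive families of vectors and yield lower bounds in terms of $q$. The two indices can be as far apart as $q=2$ and $p=\infty$ [12].

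**Non-Strongly Convex Objectives.** When each $f_i$ is convex and $L$-smooth, our method uses $\widetilde O(nT)$ queries and has error

$$\widetilde O\Big(L\,\mathfrak R(n)^2\cdot\frac{\mathfrak S(T)^2}{T}\Big)\ \le\ L\,n^{-2/q+o(1)}\,T^{-1-2/p+o(1)}.$$

Both exponents are optimal in *every* infinite-dimensional space. In particular, acceleration is controlled by martingales, while variance reduction is controlled by independent sums. Variance reduction can therefore work in spaces that have no uniformly convex mirror map of bounded range.

**Sum-of-Non-Convex Objectives.** If the components are $L$-upper and $l$-lower smooth in the sense of [3], the factor $L\mathfrak R(n)^2$ becomes $L\mathfrak R(n)^2+\sqrt{Ll}\,\mathfrak R(n)$. If they are only mean-square $L$-smooth, it becomes $L\mathfrak R(n)$. For the mean-square class we again prove that both exponents are optimal in every space.

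With $\kappa=L/\varepsilon\ge1$, our gradient complexities are as follows, up to logarithms.

| Space | $(p,q)$ | Convex components | Mean-square smooth components |
|---|---|---|---|
| $L_r$, $1<r\le2$ | $(2,2)$ | $n+\sqrt{n\kappa}$ | $n+n^{3/4}\sqrt\kappa$ |
| $L_r$ or Schatten-$r$, $2<r<\infty$ | $(r,r)$ | $n+(n\kappa)^{\frac r{r+2}}$ | $n+n^{\frac{r+1}{r+2}}\kappa^{\frac r{r+2}}$ |
| $\ell_1$, $\ell_\infty$ | $(\infty,\infty)$ | $n\kappa$ | $n\kappa$ |
| dual of James's type 2 space [12] | $(\infty,2)$ | $n+\kappa$ | $n+\sqrt n\,\kappa$ |

All of our results concern oracle complexity. We do not claim that the auxiliary computations with an arbitrary norm are efficient.

**Roadmap.** Sections 2 and 3 contain related work and notation. Section 4 gives the algorithm. Sections 5 and 6 give the lower bounds for acceleration and for variance reduction, and Section 7 combines them. The technical proofs are in the appendix.

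## 2 Other Related Work

For a single function on $\ell_r$ balls, the optimal rates go back to Nemirovski and Yudin [20] in the Lipschitz case and to Guzmán and Nemirovski [10] in the smooth case. Diakonikolas and Guzmán [9] extended the lower bounds to randomized and parallel methods. Accelerated methods for uniformly convex mirror maps are developed in [8]. Together with Pisier's renorming theorem [21], they already give the *upper* exponent $1+2/p$ for $n=1$.

The closest work on general norms is by Srebro, Sridharan and Tewari [23], who proved that mirror descent is nearly optimal for *online* learning. Sridharan [24] studied the corresponding question for offline optimization and obtained near-optimality under additional structure, such as a decoupling inequality. Our Theorem 5.1 needs no such structure.

Recent papers [5, 16, 17] obtain new rates when the feasible set and the regularity are measured in two different $\ell_r$ norms. We use one norm for both, but allow it to be arbitrary.

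For finite sums, Katyusha [1] covers norms with a strongly convex mirror map. Hazan and Luo [11] combined variance reduction with Frank–Wolfe steps in Euclidean space. We credit the other techniques that we borrow where they are used.

## 3 Notations

We write $\|\cdot\|$ for the norms of both $X$ and $X^*$. The letters $c,C$ denote positive absolute constants. Each $f_i$ is differentiable on $X$, and $\Psi:B\to\mathbb R$ is convex and bounded below. A *query* $(i,x)$ with $x\in B$ returns $f_i(x)$ and $\nabla f_i(x)$. Algorithms may be randomized, may compute anything between queries, and output a point of $B$.

Define

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \ell_y(x)=F(x)-D_f(x,y).$$

The function $\ell_y$ is a convex lower bound on $F$, and it is known completely after $n$ queries at $y$.

We always assume $0\le D_f(x,y)\le\frac L2\|x-y\|^2$. Following [3], $f_i$ is *$L$-upper and $l$-lower smooth* if $-\frac l2\|x-y\|^2\le D_{f_i}(x,y)\le\frac L2\|x-y\|^2$ on $X$. The case $l=0$ is that of *convex components*. Put

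$$d(x,y)=\Big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\Big)^{1/2}.$$

This satisfies the triangle inequality. The components are *mean-square $L$-smooth* if $d(x,y)\le L\|x-y\|$.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence $g_t\in X^*$ is *admissible* if $\|g_t\|\le1$ and $g_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Define

$$\mathfrak S(N)=\sup_{g\text{ admissible}}\frac1N\,\mathbb E\Big\|\sum_{t=1}^N\sigma_tg_t\Big\|.$$

Let $\mathfrak R(N)$ be the same supremum over deterministic admissible sequences. Khintchine's inequality gives $(3N)^{-1/2}\le\mathfrak R(N)\le\mathfrak S(N)\le1$.

The space $X^*$ has *type* $t\in[1,2]$ if $\mathbb E\|\sum\sigma_ig_i\|\le C_t(\sum\|g_i\|^t)^{1/t}$ for some $C_t$ and all finite deterministic families. Let $q^*$ be the supremum of such $t$. Our indices are defined by

$$\frac1q=1-\frac1{q^*},\qquad\frac1p=\liminf_{N\to\infty}\frac{\log(1/\mathfrak S(N))}{\log N}.$$

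Hence $\mathfrak R(n)\le n^{-1/q+o(1)}$ and $\mathfrak S(T)\le T^{-1/p+o(1)}$, where the $o(1)$ terms depend on $X$.

**Fact 3.1** (Maurey–Pisier [18]). *If $X$ is infinite-dimensional, then for every $N$ there are $e_1,\dots,e_N\in X^*$ with $\frac12\|\alpha\|_{q^*}\le\|\sum_k\alpha_ke_k\|\le\|\alpha\|_{q^*}$ for all $\alpha\in\mathbb R^N$.*

It follows that $\mathfrak R(n)\ge\frac12n^{-1/q}$ and $2\le q\le p$.

The following classical facts are used only to interpret our theorems (see [21, 22]).

- The index $p$ is the infimal power type of a uniformly convex renorming of $X$. It is finite exactly when $X$ is superreflexive.
- The index $q$ is finite exactly when $X$ has some type greater than $1$.
- We have $p=q$ in every UMD space, including $L_r$ and Schatten-$r$ for $1<r<\infty$.

## 4 Accelerated Variance Reduction for an Arbitrary Norm

In this section $X$ is any non-zero Banach space, possibly finite-dimensional. We treat all classes of components at once through the condition

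$$d(x,y)^2\le6L\,D_f(x,y)+M^2\|x-y\|^2.\tag{4.1}$$

It holds with $M=L$ for mean-square smooth components. By Lemma A.1, it holds with $M=\sqrt{6Ll}$ for $L$-upper and $l$-lower smooth components, and so with $M=0$ for convex ones. Set

$$\mu=L\,\mathfrak R(n)^2+M\,\mathfrak R(n).$$

**Theorem 4.1.** *Suppose (4.1) holds. For every integer $T\ge1$, $\mathtt{DescendOrCut}(T)$ makes $O(nT\log^3(2nT))$ queries in expectation and returns $x\in B$ with*

$$F(x)-\inf_BF\le C\log^3(2n)\cdot\frac{\mu\,\mathfrak S(T)^2}{T}.$$

Stopping at three times the expected cost gives a fixed query budget and success probability at least $2/3$.

The theorem is non-asymptotic. For instance, in $\ell_1^d$ both $\mathfrak R(N)$ and $\mathfrak S(N)$ are at most $\sqrt{2\ln(2d)/N}$. Up to logarithms, including $\log d$, the complexity in the Lasso geometry is therefore $n+\sqrt{nL/\varepsilon}+n^{3/4}(Ll)^{1/4}/\sqrt\varepsilon$.

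The method has two loops. The inner loop works on a convex set $Q\subseteq B$ of diameter at most $D$. Its parameters are

$$J=\max\{1,\lceil\log_2n\rceil\},\quad m=2^J,\quad w_k=\frac{(1-1/m)^k}{k(k+1)},\quad s=1-\sum_{k\ge1}w_k=\frac{\ln m}{m-1}.$$

A *$j$-block* is a set of times $\{a2^j+1,\dots,(a+1)2^j\}$ with $a\in\mathbb Z$.

**Algorithm 1** $\mathtt{NestedFW}(Q,x_0)$

1. Put $x_t=x_0$ for all $t\le0$.
2. **For** $t=1,\dots,2m$:
   - Set $y_t=\sum_{k\ge1}w_kx_{t-k}+sx_0$ and $u^0_t=y_t$.
   - For $1\le j\le J$, let $u_t^j$ be the average of the iterates $x_{t'}$ over the $j$-block preceding the one that contains $t$.
   - For each $0\le j<J$ such that $t$ starts a $j$-block, draw $2^j$ fresh independent uniform indices $i$. Reset $v^j$ to the average of $\nabla f_i(u_t^j)-\nabla f_i(u_t^{j+1})$ over these indices.
   - Set $\xi_t=\nabla f(u_t^J)+\sum_{j<J}v^j$.
   - Let $z_t$ minimize $\langle\xi_t,\cdot\rangle+\Psi$ on $Q$ up to error $LsD^2$.
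   - Set $x_t=\sum_{k\ge1}w_kx_{t-k}+sz_t$.
3. **Return** $(x_t,y_t)$ for a uniformly random $t\in[2m]$.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that repeated calls to $\mathtt{NestedFW}$, using $O(nJ^2)$ queries in expectation, produce $x^+,y\in Q$ with*

$$F(x^+)-\inf_Q\ell_y\le C_0J^3\mu D^2.$$

The outer loop uses an online learner.

**Lemma 4.3.** *There is a deterministic rule that chooses $z_t\in B$ from $a_1,\dots,a_{t-1}$ such that, for all $a_1,\dots,a_T\in X^*$ of norm at most $1$ and all $u\in B$,*

$$\sum_{t=1}^T\langle a_t,u-z_t\rangle\le4T\,\mathfrak S(T).$$

**Algorithm 2** $\mathtt{DescendOrCut}(T)$

1. Set $\tau=1/T$, $r=5\mathfrak S(T)$ and $\Delta=4L$. Let $x$ minimize $\ell_0$ on $B$ up to error $2L$.
2. **While** $\Delta\ge16C_0J^3\mu r^2/T$, restart the learner and repeat steps (a)–(c) until it has received $T$ cuts. Then halve $\Delta$.
   - (a) Let $z$ be the learner's current point. Apply Lemma 4.2 with $D=2\tau r$ to $Q=\{(1-\tau)x+\tau u:u\in B,\ \|u-z\|\le r\}$, obtaining $(x^+,y)$.
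   - (b) *Descend.* If $F(x^+)\le F(x)-\tau\Delta/4$, replace $x$ by $x^+$.
   - (c) *Cut.* Otherwise let $H=\{u\in B:\ell_y((1-\tau)x+\tau u)\le F(x)-\tau\Delta/2\}$. Give the learner some $a$ with $\|a\|\le1$ and $\langle a,u-z\rangle\ge r$ for all $u\in H$.
3. **Return** $x$.

**High-Level Techniques.** Ordinary SVRG lets its sampling errors cancel along the trajectory. This is martingale cancellation, so its usual analysis sees only the index $p$. Our estimator is a sum of just $J$ mini-batch errors, each of which is an average of conditionally independent vectors. The nesting of snapshots comes from Zhou, Xu and Gu [27].

The new ingredient is momentum with a $1/k^2$ tail. As in Katyusha [1], averaging with past iterates creates negative Bregman terms that pay for the variance. The $1/k^2$ tail pays for all $J$ scales simultaneously, while slowing the method by only a logarithmic factor.

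The outer loop is in the spirit of accelerated level methods [15] and ball-oracle acceleration [7]. The proofs are in Appendix A.

## 5 Lower Bounds I: The Limit of Acceleration

In this section $X$ is any infinite-dimensional Banach space and $\Psi=0$.

**Theorem 5.1.** *For every $N\ge1$ and every randomized algorithm making at most $N$ queries to a single function, there is a convex $L$-smooth function on which, with probability at least $9/10$, its error is at least*

$$\frac{c\,L}{N^{1+2/p}\log^3(2N)}.$$

*For convex $1$-Lipschitz functions, the same holds with error $cN^{-1/p}/\log(2N)$.*

The Lipschitz exponent is attained by applying Lemma 4.3 to negative subgradients and averaging the iterates. It is also attained by mirror descent [23].

We separate the geometry from the optimization through a definition.

**Definition 5.2.** The space $X$ *hides $n$ chains of length $K$ with margin $r$* if, for every $\delta>0$, there are random functionals $a^i_j\in X^*$ ($i\in[n]$, $j\in[K]$) on a finite probability space, and an event $\mathcal E$ of positive probability, such that:

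- **(H1)** The $n$ sequences $(a^i_1,\dots,a^i_K)$ are independent.
- **(H2)** For all $i,j$ and $x\in B$, $\ \Pr\big[|\langle a^i_j,x\rangle|>\delta\mid a^i_1,\dots,a^i_{j-1}\big]\le\delta\Pr[\mathcal E]$.
- **(H3)** On $\mathcal E$, all $\|a^i_j\|\le1$, and some $x^*\in B$ satisfies $\langle a^i_j,x^*\rangle\ge r$ for all $i,j$.

**Lemma 5.3.** *Suppose $X$ hides $n$ chains of length $2T$ with margin $r$. For every randomized algorithm making at most $nT$ queries, there are convex $L$-smooth components on which its error is at least $cLr^2/(T\log(2T))$ with probability at least $9/10$.*

This lemma adapts known ideas: Nemirovski's maximum with offsets [19], local smoothing [10], and random hidden directions [9, 25]. The main point is that the required chains always exist.

**Lemma 5.4.** *If $p>2$, then for every $K\ge1$ the space $X$ hides one chain of length $K$ with margin $cK^{-1/p}/\log(2K)$.*

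**High-Level Techniques.** An online adversary does not directly give a hard function. It may use a loss that is large at an earlier query, and a fixed function would already have revealed that loss.

We avoid this by taking a very long, nearly extremal martingale in $X^*$ and using sums over long intervals as our functionals. An interval of length $b$ has norm about $b^{1-1/p}$. Its value at any point chosen in advance is only about $\sqrt b$. For $p>2$, a normalized interval is therefore almost invisible until it is revealed, with no need for coordinates or symmetry. Passing to blocks at a nearly extremal scale is a classical device in Banach space theory [18].

The right intervals depend on the entire martingale, so choosing them leaks information about the future. However, the number of choices is polynomial in $b$, while a hidden interval becomes visible with probability only $\exp(-b^{\Omega(1)})$. The proofs are in Appendix B.

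## 6 Lower Bounds II: The Limit of Variance Reduction

Again $X$ is infinite-dimensional and $\Psi=0$. Here we need independent chains, and Fact 3.1 supplies them.

**Theorem 6.1.** *Let $n,T\ge1$. For every randomized algorithm making at most $nT$ queries, there are convex $L$-smooth components on which, with probability at least $9/10$, its error is at least*

$$\frac{c\,L}{n^{2/q}\,T^{1+2/q}\log(2T)}.$$

*For mean-square $L$-smooth components with a convex average, the same holds with $n^{1/q}$ in place of $n^{2/q}$.*

The proof is in Appendix C.

## 7 The Optimal Exponents for Acceleration AND Variance Reduction

Call a pair $(a,b)$ *achievable* for a class of instances of (1.1) if there is a constant $C'$, depending only on $X,a,b$, with the following property. For all $n,T\ge1$, some algorithm making at most $C'nT\log^3(2nT)$ queries has error at most $C'Ln^{-a}T^{-b}$ with probability at least $2/3$ on every instance.

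**Theorem 7.1.** *In every infinite-dimensional Banach space, the closure of the set of achievable pairs is*

- *$\{a\le2/q,\ b\le1+2/p\}$ for convex $L$-smooth components;*
- *$\{a\le1/q,\ b\le1+2/p\}$ for mean-square $L$-smooth components with a convex average.*

*Proof.* Theorem 4.1 shows that every pair satisfying both inequalities strictly is achievable. Theorem 5.1 with $n=1$ and $T\to\infty$ forces the bound on $b$. For the bound on $a$, set $T=1$ in the definition, apply Theorem 6.1 with $\lceil C'\log^3(2n)\rceil$ passes, and let $n\to\infty$. □

So a rate $T^{-b}$ with $b>1$ is possible if and only if $X$ is superreflexive. A polynomial gain in $n$ is possible if and only if $X$ has non-trivial type.

When $p=q$, Theorems 4.1 and 6.1 also match *jointly* in $n$ and $T$, up to $(nT)^{o(1)}$. This covers all UMD spaces and all spaces of trivial type. For convex components and $(p,q)=(\infty,2)$, Theorems 4.1 and 5.1 match jointly as well, by taking all components equal and $N=nT$. In such a space, the term $L/\varepsilon$ that [3] obtained for Euclidean space is the true answer up to lower-order factors.

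Two refinements are not settled here. In the remaining cases with $q<p$, we prove that each exponent is optimal, but not that their product is attained for every relative growth of $n$ and $T$. Also, our lower bound with $n^{1/q}$ uses mean-square smoothness, so we make no optimality claim for the term $\sqrt{Ll}\,\mathfrak R(n)$ under individual smoothness.

# Appendix

## A Convergence Analysis for Section 4

We first verify (4.1). The negation step for $l>L$ is taken from [3].

**Lemma A.1.** *If each $f_i$ is $L$-upper and $l$-lower smooth and $f$ is convex, then (4.1) holds with $M^2=6Ll$.*

*Proof.* Let $g=\nabla f_i(x)-\nabla f_i(y)$. For every $v\in X$,

$$-l\|x-y\|^2-l\|v\|^2\le D_{f_i}(x-v,y)\le D_{f_i}(x,y)-\langle g,v\rangle+\tfrac L2\|v\|^2.$$

Optimizing over $v$ gives

$$\|g\|^2\le2(L+2l)\big(D_{f_i}(x,y)+l\|x-y\|^2\big).$$

If $l\le L$, average over $i$. If $l>L$, apply the same inequality to $-f_i$ to get $\|g\|^2\le6l\big(L\|x-y\|^2-D_{f_i}(x,y)\big)$. Then average and use $D_f\ge0$. □

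The next lemma uses the classical reduction to vectors of equal norm.

**Lemma A.2.** *Let $v_1,\dots,v_n\in X^*$ have mean $\bar v$. Let $\hat v$ be the average of $k\le n$ independent uniform samples from them. Then*

$$\mathbb E\|\hat v-\bar v\|\le7\,\mathfrak R(n)\sqrt{\frac nk}\Big(\frac1n\sum_i\|v_i\|^2\Big)^{1/2}.$$

*Proof.* Fix at most $n$ non-zero vectors $g_i$, and put $\Sigma=\sum\|g_i\|^2$. Replace $g_i$ by $m_i=\lceil n\|g_i\|^2/\Sigma\rceil$ copies of $g_i/\sqrt{m_i}$. There are at most $2n$ copies, each of norm at most $\sqrt{\Sigma/n}$. Their randomly signed sum therefore has expected norm at most $2\mathfrak R(n)\sqrt{n\Sigma}$.

This sum equals $\sum Z_ig_i$, where the $Z_i$ are independent and symmetric and $\mathbb E|Z_i|\ge1/\sqrt3$. Jensen's inequality in the magnitudes $|Z_i|$ and the contraction principle give

$$\mathbb E\Big\|\sum\sigma_ig_i\Big\|\le2\sqrt3\,\mathfrak R(n)\sqrt{n\Sigma}.$$

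Apply this to the sampled vectors. Symmetrization gives $\mathbb E\|\hat v-\bar v\|\le\frac2k\mathbb E\|\sum\sigma_ig_i\|$, and $\mathbb E\sqrt\Sigma\le(\frac kn\sum\|v_i\|^2)^{1/2}$. □

**Lemma A.3.** *In $\mathtt{NestedFW}$, $\|x_t-x_{t-1}\|\le2sD$ for every $t$.*

*Proof.* All the points are convex combinations of points of $Q$. Put $z_t=x_0$ for $t\le0$. Solving the recursion gives

$$x_t-x_0=s\sum_{k\ge0}U_k(z_{t-k}-x_0),\qquad\sum_kU_k\zeta^k=\Big(1-\sum_kw_k\zeta^k\Big)^{-1}.$$

In particular, $U_0=1$ and $U_k\ge0$.

Let $P(\zeta)=\sum_{k\ge0}\zeta^k/(k+1)$. Since $1-\sum_{k\ge1}\frac{\zeta^k}{k(k+1)}=(1-\zeta)P(\zeta)$, we have $U_k=(1-1/m)^kV_k$, where $V_k$ is the $k$-th partial sum of the coefficients of $1/P$.

Kaluza's theorem [14] says that the reciprocal of a power series with positive log-convex coefficients has non-positive coefficients after the constant term. It applies to $P$. Hence $V_k$ and $U_k$ are non-increasing, and $U_0+\sum_{k\ge1}|U_k-U_{k-1}|\le2$. The claim follows. □

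**Lemma A.4.** *One call to $\mathtt{NestedFW}$ makes $O(nJ)$ queries, and its output $(x,y)$ satisfies*

$$\mathbb E\Big[F(x)-\inf_Q\ell_y\Big]\le\tfrac12\Big(F(x_0)-\inf_QF\Big)+CJ^3\mu D^2.$$

*Proof.* We have $n\le m\le2n$ and $s\le2J/m$. The call computes two full gradients and makes $4m$ queries at each of $J$ levels. This gives the query bound.

Define

$$\delta_t=F(x_t)-\inf_QF,\qquad\gamma_t=\inf_QF-\inf_Q\ell_{y_t},\qquad b_t=\sum_{k\ge1}w_kD_f(x_{t-k},y_t).$$

All three are non-negative. Let $e_t=\xi_t-\nabla f(y_t)$.

*One step.* Since $\|x_t-y_t\|\le sD$, smoothness gives $F(x_t)\le\ell_{y_t}(x_t)+\frac L2s^2D^2$. Convexity of $\ell_{y_t}$ gives

$$\ell_{y_t}(x_t)\le\sum_kw_kF(x_{t-k})-b_t+s\,\ell_{y_t}(z_t).$$

The choice of $z_t$ gives $\ell_{y_t}(z_t)\le\inf_Q\ell_{y_t}+D\|e_t\|+LsD^2$. Together,

$$\delta_t+s\gamma_t\le\sum_kw_k\delta_{t-k}-b_t+sD\|e_t\|+2Ls^2D^2.\tag{A.1}$$

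*The sampling error.* For $j\ge1$, the snapshot $u_t^j$ averages $2^j$ points $x_{t-k}$ with $1\le k<2^{j+1}\le2m$. For these lags, $w_k\ge4^{-j}/64$, because $(1-1/m)^{2m}\ge1/16$. Convexity of $D_f(\cdot,y_t)$ and Lemma A.3 yield

$$D_f(u_t^j,y_t)\le64\cdot2^jb_t,\qquad\|u_t^j-y_t\|\le5\cdot2^jsD.$$

Both bounds are trivial for $j=0$. By (4.1) and the triangle inequality, on every sample path,

$$d(u_t^j,u_t^{j+1})\le C\big(\sqrt{2^jLb_t}+2^jMsD\big).\tag{A.2}$$

The error $e_t$ is the sum over $j<J$ of $v^j-\big(\nabla f(u_t^j)-\nabla f(u_t^{j+1})\big)$. Both snapshots are determined before the current $v^j$ is sampled, and $2^j\le n$. By Lemma A.2, the $j$-th term has expected norm at most $7\mathfrak R(n)\sqrt{n/2^j}\;\mathbb E\,d(u_t^j,u_t^{j+1})$. Inserting (A.2) and using $s\sqrt{nm}\le2J$, we get

$$\mathbb E\|e_t\|\le CJ\,\mathfrak R(n)\big(\mathbb E\sqrt{nLb_t}+MD\big).$$

Young's inequality now gives

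$$\mathbb E\big[D\|e_t\|-b_t/s\big]\le C\big(J^2snL\,\mathfrak R(n)^2+JM\,\mathfrak R(n)\big)D^2\le CJ^3\mu D^2.\tag{A.3}$$

*Summing over time.* For each $k$, $\sum_{t=1}^{2m}\delta_{t-k}\le k\delta_0+\sum_{t=1}^{2m}\delta_t$. Also $\sum_kkw_k\le\ln m$ and $\sum_kw_k=1-s$. Sum (A.1), divide by $2ms$, and apply (A.3):

$$\frac1{2m}\sum_{t=1}^{2m}\mathbb E[\delta_t+\gamma_t]\le\frac{\ln m}{2ms}\,\delta_0+CJ^3\mu D^2+2LsD^2.$$

The coefficient of $\delta_0$ is at most $1/2$. The last term is $O(J\mu D^2)$, because $\mu\ge L/(3n)$. □

*Proof of Lemma 4.2.* Pick any $y\in Q$, and let $x_0$ minimize $\ell_y$ on $Q$ up to error $LD^2/2$. By smoothness, $F(x_0)-\inf_QF\le LD^2$.

Make $J$ calls to $\mathtt{NestedFW}$, starting each from the previous output $x$. Since $\ell_y\le F$ and $2^{-J}L\le3\mu$, Lemma A.4 shows that the final gap $F(x)-\inf_Q\ell_y$ has expectation at most $\frac12C_0J^3\mu D^2$, for a suitable $C_0$.

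The gap is non-negative and can be evaluated with $2n$ queries. Repeat the whole procedure until it is at most $C_0J^3\mu D^2$. By Markov's inequality, the expected number of attempts is at most two. □

The regret bound is a version of the method of Pisier and Burkholder [6, 21]; see also [4, 23]. We include a proof that does not need reflexivity.

*Proof of Lemma 4.3.* Write $\rho=\mathfrak S(T)$. For $\theta\in X^*$ define

$$\Phi(\theta)=\sup\ \mathbb E\Big[\Big\|\theta+\sum_{t\le\nu}\sigma_tg_t\Big\|-\rho\nu\Big],$$

where the supremum is over admissible sequences and bounded stopping times $\nu\ge0$.

Split the sum into groups of $T$ terms. Each group that is started has conditional expected norm at most $T\rho$. Hence $\|\theta\|\le\Phi(\theta)\le\|\theta\|+T\rho$. Taking $g_1=a$ and continuing separately in the two branches shows that

$$\Phi(\theta+a)+\Phi(\theta-a)\le2\Phi(\theta)+2\rho\qquad(\|a\|\le1).\tag{A.4}$$

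Each expression in the supremum is a finite average of dual norms, minus a constant. So $\Phi$ is a supremum of affine functions with slopes in $B$. At $\theta=a_1+\dots+a_{t-1}$, choose one of them whose value is at least $\Phi(\theta)-\rho$, and let $z_t$ be its slope. Then $\Phi(\theta-a_t)\ge\Phi(\theta)-\rho-\langle a_t,z_t\rangle$, and (A.4) gives

$$\Phi(\theta+a_t)\le\Phi(\theta)+\langle a_t,z_t\rangle+3\rho.$$

Summing over $t$ gives $\|\sum_ta_t\|\le4T\rho+\sum_t\langle a_t,z_t\rangle$, which implies the claim. □

*Proof of Theorem 4.1.* Call each execution of the while loop a *phase*. We claim that $F(x)-\inf_BF\le\Delta$ whenever the loop condition is tested. Initially this follows from smoothness, since $B$ has diameter $2$.

Suppose the claim holds at the start of a phase. The phase then has at most $4T$ descents and exactly $T$ cuts. The loop condition and Lemma 4.2 give $F(x^+)-\inf_Q\ell_y\le\tau\Delta/4$. In step (c) we therefore have

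$$\inf_Q\ell_y>F(x)-\tau\Delta/2.$$

So the convex set $H$ misses the ball of radius $r$ around $z$, and the required $a$ exists by the Hahn–Banach theorem. If $H$ is empty, take $a=0$.

Suppose the gap exceeds $\Delta/2$ at the end of the phase. Since $F(x)$ never increases, some $u\in B$ satisfies $F(u)\le F(x)-\Delta/2$ throughout the phase. Because $\ell_y\le F$ and $F$ is convex, this $u$ belongs to every set $H$ of the phase. The $T$ cuts then give $\sum_t\langle a_t,u-z_t\rangle\ge5T\mathfrak S(T)$, contradicting Lemma 4.3. This proves the claim.

At termination the error is at most $400\,C_0J^3\mu\,\mathfrak S(T)^2/T$. Since $\mu\ge L/(3n)$ and $\mathfrak S(T)^2\ge1/(3T)$, there are $O(\log(2nT))$ phases. Each uses Lemma 4.2 at most $5T$ times. □

## B Lower Bound Analysis for Section 5

*Proof of Lemma 5.3.* Put

$$K=2T,\qquad\chi=\frac r{16K},\qquad\beta=2+\ln(K+1),\qquad G=\frac{L\chi}{e^2\beta}.$$

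*A smooth maximum.* For $k\le K$ and $v=(v_0,\dots,v_k)$, let

$$\phi_k(v)=\min_{w\in\mathbb R^{k+1}}\Big\{\max_{0\le j\le k}(v_j-w_j)+\frac{\|w\|_\beta^2}{2\chi}\Big\}.$$

This function is convex and $1$-Lipschitz in $\ell_\infty$. The function $\frac12\|\cdot\|_\beta^2$ is $(\beta-1)$-smooth in $\ell_\beta$, and infimal convolution with a convex function preserves smoothness. Since $\|\cdot\|_\beta\le e\|\cdot\|_\infty$, it follows that $\phi_k$ is $(e^2\beta/\chi)$-smooth in $\ell_\infty$. Moreover,

$$\max_jv_j-\chi/2\le\phi_k(v)\le\max_jv_j.\tag{B.1}$$

Comparison with $w=0$ shows that the minimizer has $\|w\|_\infty\le2\chi$. Extending that minimizer by zeros proves the following locality property:

$$v_j<v_k-2\chi\ \text{ for all }j>k\quad\Longrightarrow\quad\phi_K=\phi_k\ \text{ in a neighborhood of }v.\tag{B.2}$$

*The instance.* Take the functionals from Definition 5.2 with $\delta=\min\{\chi/4,\ 1/(10nK(nT+1))\}$. Define $f_i(x)=G\,\phi_K(v^i(x))$, where

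$$v^i_0=-r,\qquad v^i_j(x)=-\langle a^i_j,x\rangle-3j\chi\quad(j\ge1).$$

On $\mathcal E$, each $f_i$ is convex and $G$-Lipschitz, and

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\max_j|\langle a^i_j,x-y\rangle|\le L\|x-y\|.\tag{B.3}$$

By (H3) and (B.1), we also have $f_i(x^*)\le-Gr$ for every $i$.

*Each query reveals one functional.* Fix a deterministic algorithm, defined arbitrarily on transcripts that come from no valid instance. Regard its output as one last step. Consider the *ideal run*, in which the $k$-th query to component $i$ is answered using $\phi_{\min\{k,K\}}$ in place of $\phi_K$. We analyze this run without conditioning on $\mathcal E$.

Call a step with point $x$ *bad for $(i,j)$* if component $i$ has previously received fewer than $j$ queries and $|\langle a^i_j,x\rangle|>\delta$. The first condition is determined by $a^i_1,\dots,a^i_{j-1}$ and the other chains. When it holds, $x$ is determined by them too. By (H1) and (H2), a given step is bad for a given pair with probability at most $\delta\Pr[\mathcal E]$.

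By the union bound, some step is bad with probability at most $\Pr[\mathcal E]/10$. Conditionally on $\mathcal E$, this probability is at most $1/10$.

Suppose no step is bad. At the $k$-th query to component $i$, for $k<j\le K$, we have

$$v^i_j\le v^i_k+2\delta-3\chi<v^i_k-2\chi.$$

By (B.2) and induction, the ideal run is the true run.

*The output.* Suppose that $\mathcal E$ holds and no step is bad. At least $n/2$ components receive fewer than $K$ queries. For each of them, the output $\hat x$ satisfies

$$f_i(\hat x)\ge G\big(v^i_K(\hat x)-\chi/2\big)\ge-4GK\chi=-Gr/4.$$

Every other component has $f_i(\hat x)\ge-G(r+\chi/2)$. Consequently,

$$f(\hat x)-f(x^*)\ge G\Big(\frac{3r}8-\frac\chi2\Big)\ge\frac{Gr}4\ge\frac{cLr^2}{T\log(2T)}.\tag{B.4}$$

So (B.4) holds with probability at least $9/10$ under the distribution conditioned on $\mathcal E$, for every deterministic algorithm. Averaging over the seed of a randomized algorithm yields a fixed instance with the same guarantee. □

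To construct the chain, write $A(N)=N\mathfrak S(N)$. This sequence is non-decreasing, subadditive, and at least $1$. For an admissible sequence, write $S_t=\sum_{k\le t}\sigma_kg_k$. We need a standard tail bound and a good scale.

**Lemma B.1.** *For every integer $k\ge1$, $\ \Pr[\max_{t\le N}\|S_t\|>3kA(N)]\le2^{-k}$. In particular, $\mathbb E\|S_N\|^2\le108A(N)^2$.*

*Proof.* Conditionally on the history up to a stopping time, the remaining terms form an admissible sum of length at most $N$. By Doob's inequality, its norm ever exceeds $2A(N)$ with probability at most $1/2$. When it first does so, the norm is at most $2A(N)+1\le3A(N)$. Exceeding $3kA(N)$ therefore requires $k$ successive such events. The moment bound follows from $\sum_{k\ge1}9k^22^{1-k}=108$. □

**Lemma B.2.** *Let $\gamma=1-1/p>1/2$ and $K\ge1$. There are $\gamma'>1/2$ and arbitrarily large integers $b$ such that*

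$$A(b)\ge b^{\gamma'},\qquad A(2Kb)\ge\tfrac12(2K)^\gamma A(b).$$

*Proof.* Choose $\gamma'\in(1/2,\gamma)$ with $(2K)^{\gamma'}\ge\frac12(2K)^\gamma$, and put $\alpha_i=A((2K)^i)/(2K)^{i\gamma'}$.

If $(\alpha_i)$ were bounded, monotonicity would give $A(N)=O(N^{\gamma'})$, contrary to the definition of $p$. Thus $\alpha_{i+1}\ge\max\{\alpha_i,2K\}$ for infinitely many $i$. Subadditivity gives $\alpha_{i+1}\le2K\alpha_i$, so $\alpha_i\ge1$ for these $i$. Take $b=(2K)^i$. □

*Proof of Lemma 5.4.* Fix $\delta>0$. Take a large $b$ from Lemma B.2, and set

$$N=2Kb,\qquad k=\lceil\log_2(2K)\rceil+12,\qquad Z=18kA(b),\qquad h=\frac{A(N)}{4K}.$$

We may assume $h\ge2$. Choose an admissible sequence with $\mathbb E\|S_N\|\ge\frac34A(N)$.

*A good event.* Lemma B.1 and the Paley–Zygmund inequality give

$$\Pr\big[\|S_N\|>A(N)/2\big]\ge\frac1{16\cdot108}\ge2^{-11}.$$

Split $[N]$ into $2K$ fixed segments of length $b$, and apply Lemma B.1 to each segment conditionally on its past. Except with probability $2K\cdot2^{-k}\le2^{-12}$, every initial partial sum within every segment has norm at most $3kA(b)$.

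So with probability at least $2^{-12}$, both properties hold. Call such an outcome *good*.

*Choosing intervals.* For a good outcome, choose $x^*\in B$ with $\langle S_N,x^*\rangle\ge A(N)/2=2Kh$. For $0\le j\le2K$, let $t_j$ be the first time at which $\langle S_t,x^*\rangle\ge jh$. The steps have size at most $1$, so

$$\langle S_{t_j}-S_{t_{j-1}},x^*\rangle\ge h-1\ge h/2.$$

The $2K$ intervals $(t_{j-1},t_j]$ have total length at most $2Kb$, so at least $K$ of them have length at most $2b$. Each of these meets at most three fixed segments. Its sum therefore has norm at most $3\cdot6kA(b)=Z$.

There are at most $(N+1)^{2K}$ ways to choose $K$ intervals. By the pigeonhole principle, there are *deterministic* disjoint intervals $I_1<\dots<I_K$ of length at most $2b$, and an event $\mathcal E$ with

$$\Pr[\mathcal E]\ge2^{-12}(N+1)^{-2K},\tag{B.5}$$

such that on $\mathcal E$ the outcome is good and these intervals are among those just constructed.

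*The chain.* On the whole probability space, define

$$a_j=\frac1Z\sum_{t\in I_j}\sigma_tg_t.$$

Condition (H1) is vacuous. Condition (H3) holds with margin

$$\frac h{2Z}=\frac{A(2Kb)}{144\,kK\,A(b)}\ge\frac{K^{-1/p}}{288\,k}.$$

For (H2), fix $x\in B$ and condition on all signs before $I_j$. These signs determine $a_1,\dots,a_{j-1}$. The number $Z\langle a_j,x\rangle$ is a sum of at most $2b$ real martingale differences bounded by $1$. Since $Z\ge2b^{\gamma'}$, Azuma's inequality gives

$$\Pr\big[|\langle a_j,x\rangle|>\delta\mid a_1,\dots,a_{j-1}\big]\le2\exp\Big(-\frac{\delta^2Z^2}{4b}\Big)\le2\exp\big(-\delta^2b^{2\gamma'-1}\big).$$

Here $K$, $\delta$ and $\gamma'>1/2$ are fixed. By (B.5), the right side is at most $\delta\Pr[\mathcal E]$ once $b$ is large enough. □

*Proof of Theorem 5.1.* The space hides one chain of length $2N$ with margin $r=cN^{-1/p}/\log(2N)$. For $p>2$ this is Lemma 5.4. For $p=2$ we have $q=2$, and it follows from Lemma C.1 below.

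Lemma 5.3 with $n=1$ and $T=N$ gives the smooth bound. For the Lipschitz bound, divide the hard function by $G$. By (B.4), the error is then at least $r/4$. □

## C Lower Bound Analysis for Section 6

**Lemma C.1.** *For all $n,K\ge1$, the space $X$ hides $n$ chains of length $K$ with margin $\frac13(nK)^{-1/q}$. The functionals can be chosen so that, for all $x\in X$,*

$$\frac1n\sum_{i=1}^n\max_j\langle a^i_j,x\rangle^2\le n^{-2/q}\|x\|^2.\tag{C.1}$$

*Proof.* Fix $\delta>0$ and an integer $b\ge\delta^{-3}$. Take $nKb$ vectors $e_k$ from Fact 3.1, and split their indices into sets $I_{ij}$ of size $b$. Define

$$a^i_j=b^{-1/q^*}\sum_{k\in I_{ij}}\sigma_ke_k,$$

and let $\mathcal E$ be the whole probability space. These functionals are independent and have norm at most $1$.

By duality, the vector $\bar x=(\langle e_k,x\rangle)_k$ satisfies $\|\bar x\|_q\le\|x\|$. For $x\in B$, Hölder's inequality gives

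$$\mathbb E\langle a^i_j,x\rangle^2\le b^{-2/q^*}\,b^{1-2/q}=1/b.$$

So (H2) follows from Chebyshev's inequality.

Also, $|\langle a^i_j,x\rangle|$ is at most the $\ell_q$ norm of $\bar x$ restricted to $I_{ij}$. Hence the vector $(\max_j|\langle a^i_j,x\rangle|)_{i\in[n]}$ has $\ell_q$ norm at most $\|x\|$. This implies (C.1).

For (H3), let $r=\frac13(nK)^{-1/q}$. Suppose the convex set $\{(\langle a^i_j,x\rangle)_{i,j}:x\in B\}$ misses $[r,\infty)^{nK}$. Separation then gives a probability vector $\lambda$ with $\|\sum\lambda_{ij}a^i_j\|\le r$. But Fact 3.1 gives

$$\Big\|\sum\lambda_{ij}a^i_j\Big\|\ge\tfrac12\|\lambda\|_{q^*}\ge\tfrac12(nK)^{-1/q}>r,$$

a contradiction. □

*Proof of Theorem 6.1.* Lemmas C.1 and 5.3 give the bound for convex components. By (B.3) and (C.1), the same instances satisfy $d(x,y)\le Ln^{-1/q}\|x-y\|$. Multiplying every component by $n^{1/q}$ makes them mean-square $L$-smooth and multiplies the error by $n^{1/q}$. Their average remains convex, and it is $L$-smooth because $\|\nabla f(x)-\nabla f(y)\|\le d(x,y)$. □
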